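\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{objective}{Objective}

\DeclareMathOperator{\diag}{diag}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Vlo}{\underline{V}}
\newcommand{\Vhi}{\overline{V}}
\newcommand{\Vref}{V^{\mathrm{ref}}}
\newcommand{\Vnom}{V^{\mathrm{nom}}}
\newcommand{\wref}{\omega^{\mathrm{ref}}}
\newcommand{\Kd}{K^{\mathrm{droop}}}
\newcommand{\KI}{K^{\mathrm{droop,I}}}
\newcommand{\Pinj}{P^{\mathrm{inj}}}
\newcommand{\Pgen}{P^{\mathrm{gen}}}

\title{A Sharp Voltage Threshold for Coordinated Frequency Control\\
through Nonlinear Resistive MTDC Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

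\begin{document}
\maketitle

\begin{abstract}
We study the distributed controller of Andreasson, Wiget, Dimarogonas, Johansson and Andersson, by which asynchronous AC areas share frequency reserves over a resistive multi-terminal HVDC (MTDC) grid. Its stability theorem rests on a linearized relation between converter power and current, which also removes the line losses. We analyze the closed loop without this approximation. Given an operating point, one explicit inequality between a voltage floor, the operating voltages and losses, and the gains guarantees exponential convergence of every solution that stays above the floor. Other solutions may collapse. If the inequality is strict, a local undervoltage term makes the operating point globally asymptotically stable on the set of all states with positive voltages. This term is inactive above the floor, and draws on an instantaneous, unlimited reserve below it. The inequality is sharp over the class of grids obeying the given bounds: whenever it fails, some five-terminal grid in the class has two equilibria above the floor. We evaluate the condition for a six-terminal test grid.
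\end{abstract}

\section{Introduction}

A multi-terminal HVDC (MTDC) grid allows AC systems that are not synchronized to lend each other frequency reserves. An area that is short of power draws on the DC grid, the DC voltages fall, and the other areas respond. The DC voltages thus move by design, and they move most after the large disturbances for which the reserves are held. The power of a converter is the product of its voltage and its current, so the response to such disturbances is governed by nonlinear equations.

\citet{A15} proposed a distributed controller for the generators and converters of such a system. Their main theorem states that the closed loop is globally asymptotically stable if the communication Laplacian of the converters is $k_\phi$ times the conductance Laplacian of the grid, and a damping gain satisfies $\gamma>k_\phi/(4\Vnom)$. It is proved after replacing each converter voltage by the constant $\Vnom$ in the power--current relation. This makes the closed loop linear and the DC grid lossless. The journal version \citep{A17} adds multi-machine areas and $\pi$-link lines, and keeps the approximation. \citet{WL21} also identify DC power with DC current and neglect the losses, and \citet{SG22} work with a linearized model.

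Nonlinear results are available for other controllers. \citet{ZOB15} globally stabilize an MTDC grid by passivity-based PI control, without AC frequency dynamics. \citet{ZOS18} use a nonlinear model of a droop-controlled MTDC grid and test local stability through its Jacobian. \citet{DWD18} prove local convergence of a power consensus algorithm for nonlinear DC microgrids. \citet{TD22} obtain almost global stability of hybrid AC/DC grids under hybrid angle control, assuming that the stationary frequencies and DC voltages equal their references. We know of no large-signal result for the controller of \citet{A15} on the nonlinear model.

In this paper we give such a result, for resistive lines and $\gamma>0$. The linear theorem does not carry over as stated: for all gains some solutions collapse in finite time, and gains that it allows can make a loaded operating point unstable. Its condition $k_\phi/(4\gamma)<\Vnom$ is to be replaced by
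\begin{equation}
\kappa+\tfrac94\lambda\;\le\;2\Vlo-\Vhi. \label{eq:main}
\end{equation}
Here $\kappa$ extends $k_\phi/(4\gamma)$ to arbitrary communication graphs, and $\Vlo$ is a voltage floor. At the operating point, whose existence we assume, the voltages lie in $(\Vlo,\Vhi]$ and $\lambda$ bounds the ratio of line losses to droop at each terminal. Under \eqref{eq:main}, every solution that stays above the floor converges exponentially. Under strict inequality, a local undervoltage term with unlimited reserve gives global asymptotic stability. If \eqref{eq:main} fails, both conclusions fail for some grid obeying the same bounds. The stability theorem of \citet{A15} follows by linearizing at an unloaded operating point.

Section~\ref{sec:model} sets up the nonlinear model and the objective. Section~\ref{sec:control} describes the controller, proves stability, and shows that the condition is sharp. Section~\ref{sec:example} applies the condition to a six-terminal grid, and Section~\ref{sec:discussion} discusses the scope of the results.

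\section{Model and problem setup}
\label{sec:model}

\subsection{Notation}
The MTDC grid is a connected undirected graph on $\{1,\dots,n\}$, $n\ge2$, with line set $\mathcal E$ and neighbor sets $\mathcal N_i$. Line $\{i,j\}$ has conductance $g_{ij}=1/R_{ij}>0$. The Laplacian with these weights is $\Lap_R$, and $G_i=\sum_{j\in\mathcal N_i}g_{ij}$. A sum over $\mathcal E$ counts each line once. We write $|\cdot|$ for the Euclidean norm, $1_n$ for the vector of ones, and $y_+=\max\{y,0\}$. Inequalities between symmetric matrices are in the semidefinite order. Dropping the index of a variable gives a vector, and dropping the index of a gain or capacitance gives a diagonal matrix.

\subsection{Model}
Terminal $i$ has voltage $V_i>0$ and capacitance $C_i>0$. It serves an AC area with frequency $\omega_i$ and inertia $m_i>0$. The dynamics are
\begin{align}
C_i\dot V_i&=-(\Lap_RV)_i+I_i^{\mathrm{inj}}, \label{eq:dc}\\
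m_i\dot\omega_i&=\Pgen_i+P^m_i-\Pinj_i. \label{eq:ac}
\end{align}
The generation $\Pgen_i$, the load term $P_i^m$ and the converter power $\Pinj_i$ are measured from their scheduled values. Unless stated otherwise, $P^m$ is constant. Terminal $i$ sends the power
\[
\Pi_i(V)=V_i\,(\Lap_RV)_i
\]
into the lines. Its scheduled power is $P_i^0=\Pi_i(\Vref)$, where $\Vref_i>0$ are the reference voltages. The converters are lossless, so
\begin{equation}
V_iI_i^{\mathrm{inj}}=P_i^0+\Pinj_i. \label{eq:power}
\end{equation}
This is the model of \citet{A15} before their substitution of $\Vnom$ for $V_i$ in the power--current relation, with the scheduled power written out. The total line loss is $\sum_i\Pi_i(V)=V^T\Lap_RV$.

\begin{objective}\label{obj}
The operating point is Lyapunov stable. Every closed-loop solution with positive initial voltages exists for all $t\ge0$, keeps its voltages positive, and converges to the operating point.
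\end{objective}

\begin{remark}
As in \citet{A15}, generators and converters follow their commands instantly and have no capacity limits.
\end{remark}

\section{Coordinated frequency control of the nonlinear system}
\label{sec:control}

\subsection{Controller structure}
We consider the generation controller
\begin{equation}
\begin{aligned}
\Pgen_i&=-\Kd_i(\omega_i-\wref)-\frac{K_i^V}{K_i^\omega}\KI_i\eta_i+u_i,\\
\dot\eta_i&=\KI_i(\omega_i-\wref)-(\Lap_\eta\eta)_i,
\end{aligned}\label{eq:gen}
\end{equation}
and the converter controller
\begin{equation}
\begin{aligned}
\Pinj_i&=K_i^\omega(\omega_i-\wref)+K_i^V(\Vref_i-V_i)+(\Lap_\phi\phi)_i+u_i,\\
\dot\phi_i&=\frac{K_i^\omega}{K_i^V}(\omega_i-\wref)-\gamma\phi_i.
\end{aligned}\label{eq:conv}
\end{equation}
All gains, including $\gamma$, are positive. The matrices $\Lap_\eta$ and $\Lap_\phi$ are Laplacians of undirected communication graphs with weights $c^\eta_{ij}\ge0$ and $c^\phi_{ij}\ge0$.

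With $u=0$ this is the controller of \citet{A15}, which we call the \emph{original controller}. Given a floor $\Vlo>0$ and gains $\rho_i>0$, the \emph{protected controller} uses
\begin{equation}
u_i=\rho_i\,\frac{\Vlo}{V_i}\,(\Vlo-V_i)_+ . \label{eq:u}
\end{equation}
When a terminal falls below the floor, its area releases the power $u_i$ and the converter passes it to the DC side. This is in the spirit of undervoltage load shedding \citep{T92}. It requires neither communication nor knowledge of the load.

\subsection{Stability analysis}
Fix constants $0<\Vlo<\Vhi$, $\kappa>0$ and $\lambda>0$, all in units of voltage. Define the \emph{effective droop} of terminal $i$ and the \emph{margin} by
\[
\sigma_i=\frac{K_i^V\Kd_i}{K_i^\omega+\Kd_i},\qquad
s=2\Vlo-\Vhi-\kappa-\tfrac94\lambda .
\]
Condition \eqref{eq:main} reads $s\ge0$.

\begin{assumption}\label{ass:comm}
$\Lap_\phi\le4\gamma\kappa\,\Lap_R$.
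\end{assumption}

For any communication graph this holds once $\gamma$ is large enough. If $\Lap_\phi=k_\phi\Lap_R$, it holds with $\kappa=k_\phi/(4\gamma)$.

\begin{assumption}\label{ass:op}
Under the original controller there is an equilibrium $(\omega^*,V^*,\eta^*,\phi^*)$, called the operating point, such that for all $i$
\[
\Vlo<V_i^*\le\Vhi,\qquad
\ell_i:=\frac12\sum_{j\in\mathcal N_i}g_{ij}(V_i^*-V_j^*)^2\le\lambda\sigma_i .
\]
\end{assumption}

The quantity $\ell_i$ is half of the stationary losses on the lines at terminal $i$. Since $V_i^*>\Vlo$, the operating point is also an equilibrium under the protected controller.

Let $r_i=K_i^V/K_i^\omega$ and
\[
k_i=K_i^V,\qquad h_i=r_im_i,\qquad d_i=r_i\Kd_i,\qquad b_i=r_i\KI_i,
\]
and let $K,H,D,B$ be the corresponding diagonal matrices. Then $\sigma_i=k_id_i/(k_i+d_i)$. We use the deviations
\[
x_i=(\omega_i-\omega_i^*)/r_i,\qquad v=V-V^*,\qquad \bar\eta=\eta-\eta^*,\qquad \bar\phi=\phi-\phi^*,
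\]
and write $z=(x,v,\bar\eta,\bar\phi)$. If the load is $P^m+w(t)$, equations \eqref{eq:dc}--\eqref{eq:conv} become
\begin{equation}
\begin{aligned}
H\dot x&=-Dx-B\bar\eta-p+w, &\qquad \dot{\bar\eta}&=Bx-\Lap_\eta\bar\eta,\\
C_iV_i\dot v_i&=p_i+u_i-\Pi_i(V)+\Pi_i(V^*), & \dot{\bar\phi}&=x-\gamma\bar\phi,
\end{aligned}\label{eq:cl}
\end{equation}
where $p=K(x-v)+\Lap_\phi\bar\phi$. We take $w=0$ except in the last sentence of the following theorem, which is our main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:comm} and~\ref{ass:op} hold.
\begin{enumerate}
\item[(i)] Suppose that $s\ge0$. Under the original controller, the operating point is locally exponentially stable. Every maximal solution that satisfies $\min_iV_i(t)\ge\Vlo$ from some time on exists for all $t\ge0$ and converges exponentially to the operating point. In particular, no other equilibrium has $\min_iV_i\ge\Vlo$.
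\item[(ii)] Suppose that $s>0$ and $\rho_i\ge2\Vhi^2G_i/s$ for all $i$. Then the protected controller achieves Objective~\ref{obj}, and each solution converges exponentially. If a bounded piecewise continuous $w(t)$ is added to the load, each solution still exists for all $t\ge0$, is bounded, and has voltages bounded away from zero.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the storage function.} Let
\begin{equation}
W=\frac12x^THx+\frac12|\bar\eta|^2+\frac12\bar\phi^T\Lap_\phi\bar\phi
+\frac16\sum_{i=1}^nC_i\,v_i^2\,(V_i^*+2V_i). \label{eq:W}
\end{equation}
The first three terms come from the Lyapunov function of \citet{A15}. The last is a shifted storage function of Bregman type; see \citet{DWD18} for the use of such functions in DC grids. Its $i$th summand is at least $C_iV_i^*v_i^2/6$, and has derivative $C_iV_iv_i$ with respect to $V_i$. Along \eqref{eq:cl}, the terms $x^TB\bar\eta$ and $x^T\Lap_\phi\bar\phi$ cancel, leaving
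\begin{equation}
\begin{aligned}
\dot W={}&-x^TDx-(x-v)^TK(x-v)-\bar\eta^T\Lap_\eta\bar\eta
+v^T\Lap_\phi\bar\phi-\gamma\bar\phi^T\Lap_\phi\bar\phi\\
&-v^T\big(\Pi(V)-\Pi(V^*)\big)+v^Tu+x^Tw .
\end{aligned}\label{eq:Wdot}
\end{equation}
Completing squares and using Assumption~\ref{ass:comm} gives
\begin{align}
d_ix_i^2+k_i(x_i-v_i)^2&=\sigma_iv_i^2+(k_i+d_i)\Big(x_i-\frac{k_iv_i}{k_i+d_i}\Big)^2, \label{eq:sq1}\\
v^T\Lap_\phi\bar\phi-\gamma\bar\phi^T\Lap_\phi\bar\phi&\le\frac1{4\gamma}v^T\Lap_\phi v\le\kappa\,v^T\Lap_Rv. \label{eq:sq2}
\end{align}

\emph{Step 2: the power flow term.} The map $\Pi$ is not monotone. Domains on which AC power flow maps are monotone were studied by \citet{DLC15}. Here we compute the defect exactly, one line at a time. Put
\[
\delta_{ij}=v_i-v_j,\quad \mu_{ij}=\frac{v_i+v_j}2,\quad
\Delta_{ij}=V_i^*-V_j^*,\quad M_{ij}=\frac{V_i^*+V_j^*}2 .
\]
With the subscripts $ij$ omitted, line $\{i,j\}$ contributes to $v^T(\Pi(V)-\Pi(V^*))$ the amount
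\begin{align*}
&g\big[(V_i-V_j)(v_iV_i-v_jV_j)-\Delta(v_iV_i^*-v_jV_j^*)\big]\\
&\qquad=g\big[(\Delta+\delta)(M\delta+\Delta\mu+2\delta\mu)-\Delta(M\delta+\Delta\mu)\big]
=g\big[(M+2\mu)\delta^2+3\Delta\delta\mu\big].
\end{align*}
Since $M+2\mu=V_i+V_j-M$, we have
\begin{equation}
v^T\big(\Pi(V)-\Pi(V^*)\big)=\sum_{\mathcal E}g_{ij}\big[(V_i+V_j-M_{ij})\delta_{ij}^2+3\Delta_{ij}\delta_{ij}\mu_{ij}\big]. \label{eq:line}
\end{equation}
Insert \eqref{eq:sq1}--\eqref{eq:line} in \eqref{eq:Wdot}, and use $M_{ij}\le\Vhi$ and $\Vhi+\kappa=2\Vlo-s-\frac94\lambda$. This yields
\begin{equation}
\dot W\le-\sum_{i=1}^n(k_i+d_i)\Big(x_i-\frac{k_iv_i}{k_i+d_i}\Big)^2-Q(v)+\Gamma+x^Tw, \label{eq:Wdot2}
\end{equation}
where
\begin{align*}
Q(v)&=\sum_{i=1}^n\sigma_iv_i^2+\sum_{\mathcal E}g_{ij}\Big[\frac94\lambda\delta_{ij}^2+3\Delta_{ij}\delta_{ij}\mu_{ij}\Big],\\
\Gamma&=\sum_{\mathcal E}g_{ij}\,(2\Vlo-s-V_i-V_j)\,\delta_{ij}^2+v^Tu .
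\end{align*}

\emph{Step 3: $Q$ is positive definite.} We have $\sum_i\ell_iv_i^2=\sum_{\mathcal E}g_{ij}\Delta_{ij}^2(\mu_{ij}^2+\delta_{ij}^2/4)$, so
\[
Q(v)=\sum_{i=1}^n\Big(\sigma_i-\frac{\ell_i}\lambda\Big)v_i^2
+\frac1\lambda\sum_{\mathcal E}g_{ij}\Big[\Big(\Delta_{ij}\mu_{ij}+\frac32\lambda\delta_{ij}\Big)^2+\frac14\Delta_{ij}^2\delta_{ij}^2\Big].
\]
Every term is nonnegative by Assumption~\ref{ass:op}. Suppose that $Q(v)=0$. On each line the last square gives $\delta_{ij}=0$ or $\Delta_{ij}=0$, and in the second case the other square gives $\delta_{ij}=0$. The definition of $Q$ then reduces to $\sum_i\sigma_iv_i^2=0$, so $v=0$. Hence \eqref{eq:Wdot2} implies, for some $c_0>0$,
\begin{equation}
\dot W\le-c_0(|x|^2+|v|^2)+\Gamma+x^Tw. \label{eq:Wdot3}
\end{equation}

\emph{Step 4: a strict Lyapunov function.} We add a small cross term, a standard device that \citet{WDM18} applied to distributed integral control. Let
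\[
U=W+\tfrac12c_0\gamma|\bar\phi|^2+\epsilon\,\bar\eta^TBHx .
\]
The vector $p$ is linear in $(x,v,\bar\phi)$ and $B$ is invertible. So \eqref{eq:cl} and Young's inequality give a constant $c_1$ with
\begin{align*}
\tfrac{d}{dt}|\bar\phi|^2&\le\gamma^{-1}|x|^2-\gamma|\bar\phi|^2,\\
\tfrac{d}{dt}\,\bar\eta^TBHx&\le-\tfrac12|B\bar\eta|^2+c_1\big(|x|^2+|v|^2+|\bar\phi|^2+|w|^2\big).
\end{align*}
For small $\epsilon>0$ there are therefore $a_1,\dots,a_4>0$ such that, at every state with positive voltages,
\begin{equation}
a_1|z|^2\le U\le a_2(|z|^2+|z|^3),\qquad \dot U\le-a_3|z|^2+a_4|w|^2+\Gamma. \label{eq:U}
\end{equation}
Suppose that $w=0$ and that $\Gamma\le0$ along a solution for $t\ge t_0$. Then $|z(t)|\le z_0:=(U(t_0)/a_1)^{1/2}$, and hence
\begin{equation}
\dot U\le-\frac{a_3}{a_2(1+z_0)}\,U\qquad\text{for }t\ge t_0. \label{eq:decay}
\end{equation}

\emph{Step 5: proof of (i).} If $u=0$, $s\ge0$ and $\min_iV_i\ge\Vlo$, then $\Gamma\le0$. This is the case near the operating point, so \eqref{eq:U} gives local exponential stability. A solution with $\min_iV_i(t)\ge\Vlo$ for $t\ge t_0$ stays in the compact subset $\{|z|\le z_0,\ \min_iV_i\ge\Vlo\}$ of the state space. It thus exists for all time, and converges exponentially by \eqref{eq:decay}.

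\emph{Step 6: proof of (ii).} We show that $\Gamma\le0$ for all positive voltages. Let $e_i=(\Vlo-V_i)_+$. A line can contribute a positive term to $\Gamma$ only if $V_i+V_j<2\Vlo$. On such a line,
\begin{gather*}
|\delta_{ij}|\le|V_i-V_j|+|\Delta_{ij}|\le2\Vlo+(\Vhi-\Vlo)\le2\Vhi,\\
2\Vlo-s-V_i-V_j\le\Big(e_i-\frac s2\Big)+\Big(e_j-\frac s2\Big)\le\frac{e_i^2+e_j^2}{2s}.
\end{gather*}
If $e_i>0$, then $v_i\le-e_i$ and $u_i\ge\rho_ie_i$. If $e_i=0$, then $u_i=0$. Therefore
\[
\Gamma\le\sum_{i=1}^n\Big(\frac{2\Vhi^2G_i}{s}-\rho_i\Big)e_i^2\le0 .
\]
For bounded $w$, \eqref{eq:U} now gives $\dot U<0$ whenever $U$ is large. So $z$ is bounded on the interval of existence. By \eqref{eq:cl}, $C_iV_i\dot V_i$ is then the sum of $u_i$ and a bounded function. Since $u_i\to\infty$ as $V_i\to0$, there is a positive level below which $\dot V_i>0$. The voltages are thus bounded away from zero, and the solution exists for all $t\ge0$. For $w=0$, stability and exponential convergence follow from \eqref{eq:U} and \eqref{eq:decay}.
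\end{proof}

The hypothesis on the solution in part (i) can be checked from the initial state. Sublevel sets of $W$ that lie above the floor shrink to a point, up to the mean of $\bar\phi$, as the capacitances tend to zero. A minimum principle for the voltages gives a level that does not depend on the capacitances.

\begin{corollary}\label{cor:roa}
Let Assumptions~\ref{ass:comm} and~\ref{ass:op} hold with $s\ge0$, and suppose that $\pi_i:=\Pi_i(V^*)+K_i^V(V_i^*-\Vlo)>0$ for all $i$. Under the original controller, the set of states with
\[
\min_iV_i>\Vlo,\qquad
2W<\min_i\frac{\pi_i^2}{K_i^VK_i^\omega/m_i+(\Lap_\phi)_{ii}}
\]
is forward invariant, and every solution in it converges exponentially to the operating point.
\end{corollary}

\begin{proof}
By \eqref{eq:Wdot3}, $W$ does not increase while the voltages are above the floor. Suppose that there is a first time at which some $V_i$ equals $\Vlo$. At that time $\dot V_i\le0$. Also $\Pi_i(V)\le0$, since $V_i$ is the smallest voltage. By \eqref{eq:cl} and the Cauchy--Schwarz inequality,
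\[
C_iV_i\dot V_i\ge\pi_i+k_ix_i+(\Lap_\phi\bar\phi)_i
\ge\pi_i-\big(k_i^2/h_i+(\Lap_\phi)_{ii}\big)^{1/2}(2W)^{1/2}>0,
\]
where we used $k_i^2/h_i=K_i^VK_i^\omega/m_i$. This is a contradiction, so Theorem~\ref{th:main}(i) applies.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} implies Theorem~1 of \citet{A15}. Under their assumptions, Assumption~\ref{ass:comm} holds with $\kappa=k_\phi/(4\gamma)<\Vnom$. Take $\Vref=\Vnom1_n$, $P^m=0$ and $\Vhi=\Vnom$. The equilibrium $(\wref1_n,\Vref,0,0)$ has no losses, and $s>0$ for $\lambda$ small and $\Vlo$ close to $\Vnom$. It is therefore locally exponentially stable, so its Jacobian is Hurwitz. That Jacobian is their closed-loop matrix.
\end{remark}

\begin{remark}
Let Assumption~\ref{ass:comm} hold with $s\ge0$. As the load varies, the operating point cannot disappear before it reaches one of the limits in Assumption~\ref{ass:op}. Indeed, its Jacobian is Hurwitz, so the set of loads for which that assumption holds with strict inequalities is open. The equilibrium equations express $\omega^*$, $\phi^*$ and $\eta^*$ as continuous functions of $(V^*,P^m)$, and $V^*$ is bounded. Hence each load on the boundary of this set has an equilibrium at which a voltage limit or a loss limit is attained.
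\end{remark}

\subsection{Sharpness}
We next show that \eqref{eq:main} is the weakest condition on $(\Vlo,\Vhi,\kappa,\lambda)$ under which Theorem~\ref{th:main}(i) holds.

\begin{theorem}\label{th:sharp}
Let $0<\Vlo<\Vhi$ and $\kappa,\lambda,\gamma>0$, with $s<0$. There are a five-terminal grid and positive gains that satisfy Assumptions~\ref{ass:comm} and~\ref{ass:op}, and for which the original controller has a second equilibrium with all voltages in $(\Vlo,\Vhi)$. The grid and both communication graphs are complete, and the inertias and capacitances are arbitrary. If $\frac94\lambda>2\Vlo-\Vhi$, one can also take $\Lap_\phi=k_\phi\Lap_R$ with $k_\phi>0$ arbitrarily small.
\end{theorem}

For this grid, no controller that agrees with the original one above the floor achieves Objective~\ref{obj}.

\begin{proof}
We take $P^m=0$ and $K^\omega=K^V$, so that $K$, $D$ and $B$ can be chosen freely. The operating point is $(\wref1_n,\Vref,0,0)$, and $V^*=\Vref$. Given $v$, define $p$, $x$ and $q$ by
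\begin{equation}
p=\Pi(V^*+v)-\Pi(V^*),\qquad K(x-v)+\gamma^{-1}\Lap_\phi x=p,\qquad q=p+Dx. \label{eq:static}
\end{equation}
The matrix $K+\gamma^{-1}\Lap_\phi$ is positive definite, so these vectors depend continuously on the data, even for a disconnected grid. By \eqref{eq:cl}, $(x,v,\bar\eta,x/\gamma)$ is an equilibrium if
\begin{equation}
B\bar\eta=-q,\qquad \Lap_\eta\bar\eta=Bx. \label{eq:static2}
\end{equation}
We build two separate grids, join them by weak lines, and then solve \eqref{eq:static2} for $B$, $\Lap_\eta$ and $\bar\eta$.

\emph{Step 1: terminals 1, 2 and 3.} Since $s<0$, there are $a\in(\Vlo,\Vhi)$ and $\lambda'\in(0,\lambda)$ with $2a-\Vhi-\kappa<\frac94\lambda'$. Let $\mu=a-\Vhi<0$ and
\[
f(\xi)=(2a-\Vhi-\kappa)\xi^2+3\mu\xi+\mu^2/\lambda' .
\]
Then $f(-2\mu/(3\lambda'))<0$. As $\mu\ne0$, we can fix $\xi\ne0$ such that $f(\xi)<0$ and both $\alpha=a\xi+\mu$ and $\beta=2\kappa\xi-\alpha$ are nonzero. For small $\varepsilon>0$, put
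\begin{align*}
&V_1^*=\Vhi,\qquad V_2^*=V_3^*=\Vhi-\varepsilon,\\
&v_1=\mu,\qquad v_2=\mu-\varepsilon\xi,\qquad v_3=v_2+\varepsilon^2\beta/a,\\
&g_{12}=\varepsilon^{-2},\qquad g_{23}=\varepsilon^{-3},\qquad c^\phi_{12}=4\gamma\kappa\varepsilon^{-2},\\
&k_1=k_3=\varepsilon^{-3},\qquad k_2=\varepsilon^{-1},\qquad d_1=d_2=1/(2\lambda'),\qquad d_3=\varepsilon,
\end{align*}
with all other weights zero for now. As $\varepsilon\to0$, the three voltages $V_i^*+v_i$ tend to $a$. We have $\ell_1=\ell_2=\frac12$ and $\ell_3=0$, while $\sigma_1,\sigma_2\to1/(2\lambda')$. So $\ell_i<\lambda\sigma_i$ for small $\varepsilon$. The first equation of \eqref{eq:static} gives
\begin{equation}
\varepsilon p_1=\alpha,\qquad \varepsilon p_2=-(\alpha+\beta)+O(\varepsilon),\qquad \varepsilon p_3=\beta+O(\varepsilon). \label{eq:p}
\end{equation}
Let $y=x-v$. Then $y_3=\varepsilon^3p_3=O(\varepsilon^2)$. With $y_1=\varepsilon^2\zeta_1$ and $y_2=\varepsilon\zeta_2$, the remaining equations for $x$ are
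\[
\zeta_1+4\kappa(\xi+\varepsilon\zeta_1-\zeta_2)=\alpha,\qquad
\varepsilon\zeta_2-4\kappa(\xi+\varepsilon\zeta_1-\zeta_2)=-2\kappa\xi+O(\varepsilon).
\]
This system is nonsingular at $\varepsilon=0$. Hence $\zeta_1=O(1)$ and $\zeta_2\to\xi/2$. It follows that $y^TKy=O(\varepsilon)$ and
\[
y^Tp=y^TKy+4\kappa\varepsilon^{-2}(y_1-y_2)(x_1-x_2)\to-\kappa\xi^2 .
\]
Identity \eqref{eq:line} gives $v^Tp\to(2a-\Vhi)\xi^2+3\mu\xi$. Moreover $x_i\to\mu$, so $x^TDx\to\mu^2/\lambda'$. Adding these limits,
\[
\sum_{i=1}^3x_iq_i\to f(\xi)<0 .
\]
By \eqref{eq:p}, the limits of $\varepsilon q_1,\varepsilon q_2,\varepsilon q_3$ are nonzero and sum to zero. Fix a small $\varepsilon$. Then $x_1,x_2,x_3<0$, and the sets $S_\pm=\{i\le3:\pm q_i>0\}$ are nonempty and partition $\{1,2,3\}$. The numbers $A_\pm=\sum_{i\in S_\pm}|x_iq_i|$ satisfy $0<A_-<A_+$.

\emph{Step 2: terminals 4 and 5.} Choose $\theta\in(0,\Vhi-a)$, and then $J>0$ with $A_-<J\theta(a+\theta)<A_+$. For small $\nu>0$, put
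\[
V_4^*=V_5^*=a,\quad v_4=\theta+\nu,\quad v_5=\theta,\quad g_{45}=J/\nu,\quad k_4=k_5=1/\nu,\quad d_4=d_5=\nu .
\]
Then $\ell_4=\ell_5=0$, $p_4=J(a+\theta+\nu)$, $p_5=-J(a+\theta)$, and $x_i=v_i+\nu p_i\to\theta$ as $\nu\to0$. So $x_4q_4$ and $-x_5q_5$ both tend to $J\theta(a+\theta)$. Fix $\nu$ so small that $a+\theta+\nu<\Vhi$ and
\begin{equation}
x_4,x_5>0,\qquad q_4>0>q_5,\qquad x_4q_4<A_+,\qquad -x_5q_5>A_- . \label{eq:hubs}
\end{equation}

\emph{Step 3: joining the grids.} Give each pair that has no line the conductance $\tau>0$, and give each pair other than $\{1,2\}$ the weight $c^\phi_{ij}=4\gamma\kappa\tau$. For small $\tau$ we have $c^\phi_{ij}\le4\gamma\kappa g_{ij}$ for all pairs, so Assumption~\ref{ass:comm} holds. Keep $V^*$, $v$, $K$ and $D$, and recompute $\ell$, $x$, $q$ and $A_\pm$. By continuity, the bounds $\ell_i<\lambda\sigma_i$, the signs of all $x_i$ and $q_i$, and \eqref{eq:hubs} persist for small $\tau$. Fix such a $\tau$. Assumption~\ref{ass:op} then holds.

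\emph{Step 4: the integral controller.} It suffices to find $\Lap_\eta$ and $\bar\eta$ with $\bar\eta_iq_i<0$ and
\begin{equation}
F_i:=(\Lap_\eta\bar\eta)_i+x_iq_i/\bar\eta_i=0,\qquad i=1,\dots,5. \label{eq:F}
\end{equation}
Then \eqref{eq:static2} holds with $b_i=-q_i/\bar\eta_i>0$. Start from
\[
\bar\eta_i=-A_+\ \ (i\in S_+),\qquad \bar\eta_4=-x_4q_4,\qquad
\bar\eta_i=A_-\ \ (i\in S_-),\qquad \bar\eta_5=-x_5q_5,
\]
which have the required signs. Link each $i\in S_+$ to $j(i)=4$ and each $i\in S_-$ to $j(i)=5$, with the weight
\[
c^\eta_{i\,j(i)}=\frac{x_iq_i/\bar\eta_i}{\bar\eta_{j(i)}-\bar\eta_i}.
\]
The numerator is positive since $x_i<0$, and the denominator is positive by \eqref{eq:hubs}. These weights give $F_1=F_2=F_3=0$. The graph consists of two stars. In the sum of the $F_i$ over either star, the Laplacian terms cancel and the other terms add up to $1-1=0$. So \eqref{eq:F} holds.

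To make the graph complete, add a weight $\tau'>0$ to every pair. Regard the three star weights and $\bar\eta_4,\bar\eta_5$ as unknowns, and use $F_1,F_2,F_3$ and the two star sums as equations. At $\tau'=0$ the star sums do not depend on the weights. The Jacobian is thus triangular, with the nonzero diagonal entries $\bar\eta_i-\bar\eta_{j(i)}$ for $i\le3$ and $-x_iq_i/\bar\eta_i^2$ for $i=4,5$. For small $\tau'$, the implicit function theorem gives a solution of \eqref{eq:F} with unchanged signs. Since $v\ne0$, we have found a second equilibrium.

\emph{Step 5: the last assertion.} If $\frac94\lambda>2\Vlo-\Vhi$, replace $\kappa$ by $0$ in the choice of $a$, $\lambda'$ and $f$. In Step~1 take $\beta=\alpha\neq0$, $c^\phi_{12}=0$ and $k_2=\varepsilon^{-3}$. Then \eqref{eq:p} is unchanged, $y=K^{-1}p=O(\varepsilon^2)$ and $y^Tp\to0$. The conclusions of Step~1 follow as before. In Step~3, set $\Lap_\phi=k_\phi\Lap_R$ with any sufficiently small $k_\phi>0$. Steps~2 and~4 are unchanged.
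\end{proof}

Two features of Theorem~\ref{th:main} have no counterpart in the linear theory: the floor, and the bound on the losses. The next result shows that neither can be dropped on any given grid. Part (ii) is an instance of the well-known destabilizing effect of constant-power terminals.

\begin{proposition}\label{prop:fail}
Consider any grid under the original controller.
\begin{enumerate}
\item[(i)] For all gains and loads, some solution exists only on a bounded time interval, on which the infimum of $\min_iV_i(t)$ is zero.
\item[(ii)] Let $P^m=0$, and suppose that the entries of $\Vref$ are not all equal. Replace $K^\omega$ by $K^\omega/\varepsilon$ and keep the other gains fixed. For all small $\varepsilon>0$, the equilibrium $(\wref1_n,\Vref,0,0)$ is unstable.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $E=\frac12\sum_iC_iV_i^2$. Since $1_n^T\Lap_\phi=0$, the losses are nonnegative and the voltages are positive,
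\[
\dot E\le\psi(\omega):=\sum_{i=1}^n\big[P_i^0+K_i^\omega(\omega_i-\wref)+K_i^V\Vref_i\big].
\]
Fix initial values of $(\omega,\eta,\phi)$ with $\psi=-2$. These variables obey a linear system driven by $V$ and by constants. So there is $T\in(0,1)$, independent of $V(0)$, such that $\psi\le-1$ as long as $t\le T$ and $E$ has not exceeded $1$. If $E(0)<T$, then $E$ decreases at rate at least $1$, and the solution ceases to exist before time $T$. It is bounded, so its voltages cannot be bounded away from zero.

(ii) In \eqref{eq:cl}, the matrices $H$, $D$ and $B$ are multiplied by $\varepsilon$. The Jacobian of $\Pi$ at $V^*=\Vref$ is $\diag(V^*)N$, where $N=\Lap_R+\diag\big((\Lap_RV^*)_i/V_i^*\big)$ is symmetric and
\[
1_n^TN1_n=-\sum_{\mathcal E}\frac{g_{ij}\Delta_{ij}^2}{V_i^*V_j^*}<0 .
\]
Hence $\det(\zeta C+N)$ has a root $\zeta_0>0$. The eigenvalues of the linearization of \eqref{eq:cl} are the roots of
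\[
\chi_\varepsilon(\zeta)=\det\begin{bmatrix}
\varepsilon(\zeta H+D)+K&-K&\varepsilon B&\Lap_\phi\\
-K&\diag(V^*)(\zeta C+N)+K&0&-\Lap_\phi\\
-\varepsilon B&0&\zeta I+\Lap_\eta&0\\
-I&0&0&(\zeta+\gamma)I
\end{bmatrix}.
\]
At $\varepsilon=0$, adding the first block row to the second gives
\[
\chi_0(\zeta)=\det\big(\diag(V^*)\big)\,\det(\zeta C+N)\,\det(\zeta I+\Lap_\eta)\,\det\big((\zeta+\gamma)K+\Lap_\phi\big).
\]
This polynomial vanishes at $\zeta_0$ and is not identically zero. By Rouch\'e's theorem, $\chi_\varepsilon$ has a root with positive real part for all small $\varepsilon$.
\end{proof}

\begin{remark}
The assumptions of the linear stability theorem do not involve $K^\omega$, so they can hold throughout part (ii). Raising $K^\omega$ alone is also one way to take the limit $\|(K^\omega)^{-1}K^V\|_\infty\to0$ in the optimality result of \citet[Corollary~2]{A15}. It sends $\sigma_i$ to zero while the losses stay fixed. Raising $\Kd$ in proportion to $K^\omega$ leaves $\sigma_i$ unchanged.
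\end{remark}

\section{Numerical example}
\label{sec:example}

We evaluate \eqref{eq:main} for the line resistances and gains of the six-terminal system of \citet{A15}, in per unit. The gains are $K_i^\omega=1000$, $K_i^V=100$, $\Kd_i=9$ and $\Lap_\phi=15\Lap_R$, so $\sigma_i=900/1009$. The resistances give $\max_iG_i=G_2<66.02$. Those authors simulated $\gamma=0$, which neither their theorem nor ours covers. We take $\gamma=10$, so that $\kappa=0.375$.

Consider any operating point with voltages in $[0.98,1.01]$. Then
\[
\ell_i\le\tfrac12\cdot66.02\cdot0.03^2<0.02971<\sigma_i/30 .
\]
We may thus take $\Vhi=1.01$ and $\lambda=1/30$, which gives $s=2\Vlo-1.46$. Under the original controller, every solution whose voltages stay at or above $0.73$ converges exponentially to the operating point. The floor $\Vlo=0.9$ gives $s=0.34$, and the protected controller with $\rho_i=400$ is then globally asymptotically stable. Both statements hold for all positive inertias, capacitances and integral gains, and for all $\Lap_\eta$, provided that the operating point lies in the stated range.

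\section{Discussion and Conclusions}
\label{sec:discussion}

We have extended the stability theorem of \citet{A15} to the nonlinear, lossy model from which their linear system was derived. For an operating point satisfying the stated bounds, condition \eqref{eq:main} gives convergence of every solution that stays above the voltage floor. With strict inequality, a local undervoltage term gives global stability. The condition is independent of the size of the grid, and cannot be weakened over the class defined by Assumptions~\ref{ass:comm} and~\ref{ass:op}.

Sharpness is a statement about this class, and a particular grid may tolerate a lower floor. For the subclass $\Lap_\phi=k_\phi\Lap_R$ we have shown necessity only of $\frac94\lambda\le2\Vlo-\Vhi$. The global result uses a reserve that grows without bound as a voltage approaches zero. Our results concern convergence to the operating point, and make no claim about its economic optimality. We have not treated power limits, communication delays, the case $\gamma=0$, or the multi-machine areas and inductive lines that \citet{A17} include in the linear model.

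\end{document}
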